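# Gauges and the Limits of Acceleration over Smooth Lifts of Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Grimmer gave a projection-free method with rate $O(LD^2/T^2)$ over any finite intersection of sets with $L$-smooth squared gauges, where $D$ bounds the distance to a solution. Neither the dimension nor the number of sets enters this rate. We ask whether auxiliary variables can extend it to semidefinite constraints. Let $n$ be large and $\epsilon\le1/4$. Suppose an intersection of at most $e^{cn}$ such sets, in any dimension, projects onto a $(1+\epsilon)$-approximation of the $n\times n$ unit-trace positive semidefinite matrices. We prove that $LD^2=\Omega(n^2/\epsilon)$. One smoothed constraint attains this bound, so the best guarantee available from these reformulations is of order $n/\epsilon$ iterations. The bound also holds for smooth functional constraints with unit Slater margin, and for these the limit $e^{cn}$ is optimal up to the value of $c$. For the spectral and nuclear norm balls, we obtain the tight order $LD^2=\Theta(n/\epsilon)$ for up to $e^{cn^{1/3}}$ sets.

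**Keywords:** Minkowski gauges, smooth sets, extended formulations, semidefinite programming, lower bounds

## 1 Introduction

We study reformulations of linear optimization over a convex body $K$ that take the form

$$
\max\ \langle C,\pi(x)\rangle\quad\text{s.t.}\quad x\in Q:=S_1\cap\dots\cap S_m . \tag{1}
$$

Here $\pi$ is affine, each $S_i$ is a smooth convex set, and $\pi(Q)$ approximates $K$. Write $\gamma_S(x)=\inf\{t>0\mid x\in tS\}$ for the gauge of $S$. When every $\frac12\gamma_{S_i}^2$ is $L$-smooth, the method of Liu and Grimmer [1] reaches relative accuracy $\epsilon$ in $O(\sqrt{LD^2/\epsilon})$ iterations. It accesses the sets only through linesearches and normal vectors.

The body $K$ itself need not be smooth for this to apply. The simplex, the cube and the cross-polytope are each the image of an intersection of at most $2n+1$ halfspaces. They therefore enjoy a rate of order $1/\sqrt\epsilon$.

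The matrix counterparts of these three polytopes are the spectraplex, the spectral norm ball and the nuclear norm ball. Smoothing one of them directly makes $L$ proportional to $1/\epsilon$, which gives a rate of order $1/\epsilon$. But (1) leaves much more freedom. One may add variables, choose the inner product, and divide the nonsmoothness among many sets of unlimited descriptive complexity. We show that this freedom gains at most a constant factor until $m$ is exponential in a power of $n$.

**Our Contributions.** Let $\kappa=n^2$ and $m_K=e^{cn}$ for the spectraplex. Let $\kappa=n$ and $m_K=e^{cn^{1/3}}$ for the two norm balls. Our lower bounds assume that $n$ is above, and $\epsilon$ below, an absolute constant.

1. **A Tight Bound on Smooth Lifts.** Theorem 1 shows that every $\epsilon$-accurate reformulation with $m\le m_K$ has $LD^2=\Omega(\kappa/\epsilon)$. No relation between $\epsilon$ and $m$ or $n$ is needed. Proposition 2 attains the bound with one set. Proposition 3 shows that, for the spectraplex, $e^{O(n)}$ smooth functional constraints can beat it by any fixed factor.

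2. **Limits on All Three Speedups.** The work [1] also proves an $O(1/T)$ rate under strong convexity and a linear rate under both structures. For linear $\pi$ and $m\le m_K$, Theorem 7 and Proposition 2 determine the best constants in these rates too. None of the three guarantees can be brought below order $\sqrt\kappa/\epsilon$ iterations.

3. **Limits on Sharper Analyses.** Under the same restrictions, Theorem 8 treats the actual iterates of the accelerated method with stepsize $1/L$ and standard momentum. If its error is at most $\max\{\epsilon,\Lambda/(t+1)^2\}$ for every linear objective, then $\Lambda=\Omega(\kappa/(\epsilon\log^2(\kappa/\epsilon)))$.

**Outline.** Section 2 defines smooth lifts and states the analytic results we use. Section 3 gives the main theorem, its tightness and its proof. Section 4 draws the consequences for first-order methods. Three lemmas are proved in Appendix A.

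### 1.1 Related Works

**Smoothing and Radial Methods.** Rates of order $1/\epsilon$ through smoothing go back to Nesterov [2]. Renegar [3] obtained them for radial reformulations of hyperbolic programs, which include semidefinite programs. The closest earlier result on the cost of smoothness is due to Samakhoana and Grimmer [4]. They characterize all optimal smoothings of a sublinear function or convex cone. Their setting is one function or set in the original space, with a given Euclidean norm. The tightness result [1, Theorem 16] likewise concerns one set. We give up exact constants in order to allow many sets, auxiliary variables and any inner product.

**Extended Formulations.** Lifts correspond to factorizations of slack operators [5, 6], and Lemma 4 is a quantitative form of one direction of this correspondence. Fawzi [7] and Saunderson [8] ruled out exact lifts of the $n\times n$ semidefinite cone, $n\ge3$, by products of second-order cones and of smooth cones, respectively. Approximate lifts have been bounded for linear constraints [9, 10] and for small semidefinite blocks [11]. In particular, Fawzi [10] proved that constant-factor polyhedral lifts of the spectraplex have size $e^{\Omega(\sqrt n)}$.

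These results count constraints of a restricted type. In our setting a single constraint can achieve any accuracy, so the quantity to bound is its smoothness. Polyhedral lifts are the limiting case $L\to0$.

**Sampling and Hypercontractivity.** We use two sampling theorems of Klartag and Regev [12]. From [10] we take the idea of applying a noise operator to the slack and selecting one factor by pigeonhole. That proof uses a real noise parameter. We use an imaginary one, through Beckner's inequality [13].

**Oracle Lower Bounds over Structured Sets.** Lower bounds over smooth or strongly convex sets are known for separation oracles [14] and linear minimization oracles [15, 16]. Those arguments hide the set from the algorithm. Our sets are fixed and known. Accordingly, our results limit reformulations of the form (1), and do not limit all algorithms for semidefinite programming.

## 2 Preliminaries on Smooth Lifts

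All spaces are finite-dimensional and Euclidean. We write $B(x,r)$ for a closed ball, $\sigma_S$ for the support function of $S$, and $K^\circ$ for the polar of $K$. A convex function is $L$-smooth if its gradient is $L$-Lipschitz. A closed convex set is $\beta$-smooth if it equals $S_0+B(0,1/\beta)$ for some closed convex $S_0$ (see [1, Proposition 3]).

**Regular Sets.** For $L>0$, we call a closed convex set $S\subseteq\mathcal E$ *$L$-regular* if at least one of the following holds:

- **(R1)** $S=\{x\mid g(x)\le0\}$ for an $L$-smooth convex $g:\mathcal E\to\mathbb R$ with $g(0)\le-1$.
- **(R2)** $S$ is $\beta$-smooth and contains $B(0,R)$, where $\beta/R\le L$.

In both cases $0\in\operatorname{int}S$. If $\frac12\gamma_S^2$ is $L$-smooth, then $S$ is $2L$-regular, by taking $g=\gamma_S^2-1$. So lower bounds for regular sets apply to the setting of [1].

**Lifts.** Let $K$ be a convex body with $0\in\operatorname{int}K$. An *$\epsilon$-lift of size $m$* consists of closed convex sets $S_1,\dots,S_m\subseteq\mathcal E$, each with $0$ in its interior, and an affine map $\pi$ such that $Q=\bigcap_iS_i$ satisfies

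$$
K\subseteq\pi(Q)\subseteq(1+\epsilon)K .
$$

The space $\mathcal E$ is arbitrary, so linear equations are allowed at no cost by passing to a subspace. The lift is *centered* if $\pi$ is linear. It has *radius $D$* if $K\subseteq\pi(Q\cap B(x_0,D))$ for some $x_0$.

If every linear objective in (1) has a maximizer within distance $D$ of a fixed starting point, then the lift has radius $D$, by separation. A lower bound on the radius is thus a lower bound on the distance in a worst-case convergence guarantee.

### 2.1 Three Semidefinite Constraints

We use real symmetric $n\times n$ matrices with the trace inner product. Let

$$
\begin{aligned}
K_{\rm psd}&=\{X\mid \operatorname{tr}X=0,\ X+I/n\succeq0\},\\
K_{\rm op}&=\{X\mid\|X\|_{\rm op}\le1\},\\
K_{\rm nuc}&=\{X\mid\|X\|_{\rm nuc}\le1\}.
\end{aligned}
$$

The first is the spectraplex, translated to its center and viewed in the space of traceless matrices. Its inner and outer radii about the origin are $1/\sqrt{n(n-1)}$ and $\sqrt{1-1/n}$. For both norm balls the ratio of these radii is $\sqrt n$. In all three cases, the squared ratio of outer to inner radius is at most $\kappa$.

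### 2.2 Sampling and Hypercontractive Inequalities

We write $\mathsf P$ for the uniform probability measure on the sphere $\mathbb S^{n-1}$ or on a Grassmannian. Below, $c_0,C_0>0$ are absolute constants and all sets are Borel.

**Fact A** ([12, Theorem 5.2], for indicator functions). Let $\nu$ be the law of a uniformly random orthogonal pair of unit vectors. For $A,F\subseteq\mathbb S^{n-1}$ of positive measure, put $s=\log(2/\mathsf P(A))\log(2/\mathsf P(F))$. If $s\le c_0n$, then

$$
\left|\frac{\nu(A\times F)}{\mathsf P(A)\mathsf P(F)}-1\right|\le \frac{C_0s}{n}.
$$

**Fact B** ([12, Lemma 4.3]). Let $n$ be even. Let $\nu$ be the law of $(u,H)$, where $H$ is a uniform subspace of dimension $n/2$ and $u$ is a uniform unit vector in $H$. Put $\theta_0=C_0e^{-c_0n^{1/3}}$. If $\mathsf P(A),\mathsf P(F)\ge\theta_0$, then $\nu(A\times F)\ge0.8\,\mathsf P(A)\mathsf P(F)$.

**Fact C** ([13], the Gaussian form of the sharp Hausdorff–Young inequality). Give $\mathbb R^n$ the standard Gaussian measure. For $0<\rho\le1$, let $\mathcal N_\rho$ multiply the degree-$j$ Hermite component of a function by $(\mathrm i\rho)^j$. Then $\|\mathcal N_\rho f\|_q\le\|f\|_p$ for $p=1+\rho^2$ and $q=1+\rho^{-2}$.

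## 3 The Smoothness of Lifts of Semidefinite Constraints

Our main result bounds the product of smoothness and squared radius. This product is unchanged when $\mathcal E$ is rescaled. The proof is in Section 3.2.1.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\epsilon\le1/4$. Consider an $\epsilon$-lift of $K$ with radius $D$ and size $m$, all of whose sets are $L$-regular.*

*(a) If $K=K_{\rm psd}$ and $m\le e^{cn}$, then $LD^2\ge c\,n^2/\epsilon$.*

*(b) If $K\in\{K_{\rm op},K_{\rm nuc}\}$ and $m\le e^{cn^{1/3}}$, then $LD^2\ge c\,n/\epsilon$.*

In particular, such a lift by $\beta$-smooth sets containing $B(0,R)$ has $\beta D^2/R\ge c\kappa/\epsilon$. If $R$ is the inner radius of $K$, the single set $K+B(0,\epsilon R)$ has $\beta D^2/R\le\kappa/\epsilon$. So the Minkowski smoothing noted in [1, Section 2.1] is optimal up to a constant among all these lifts.

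### 3.1 Tightness of the Main Theorem

The bound is also attained by one squared gauge. The construction is the standard Moreau envelope, with a quadratic added for use in Section 4.

**Proposition 2.** *Let $K$ be a convex body with $B(0,R)\subseteq K\subseteq B(0,D)$, and let $0<\epsilon\le1$. There is a convex body $S$ with $K\subseteq S\subseteq(1+\epsilon)K$ such that $\gamma_S$ is $1/R$-Lipschitz, and $\frac12\gamma_S^2$ is $\frac1{\epsilon R^2}$-smooth and $\frac{\epsilon}{2D^2}$-strongly convex.*

The size limit in Theorem 1(a) is sharp up to the constant in the exponent. To see this, take $\delta$ to be a small constant below.

**Proposition 3.** *For $n\ge2$, $\epsilon>0$ and $0<\delta\le1$, the body $K_{\rm psd}$ has an $\epsilon$-lift of radius $1$ and size at most $(3/\delta)^n$ whose sets satisfy (R1) with $L=\delta^2n^2/\epsilon$.*

### 3.2 Proofs of the Bounds on Smooth Lifts

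Every valid inequality for $K$ splits into valid inequalities for the sets $S_i$. Smoothness forces two inequalities for $S_i$ that are nearly tight at one point to have nearby normals. The faces of our three bodies overlap so heavily that, when $L$ is small, many of these normals must cluster around a single vector. One inequality can then stand in for many others, and we show that this is impossible.

The first lemma provides the splitting. It is proved in Appendix A.1.

**Lemma 4.** *Consider an $\epsilon$-lift of $K$ by $L$-regular sets. There are continuous maps $z_i:S_i\to\mathcal E$ such that every $a\in K^\circ$ admits a decomposition*

$$
1+\epsilon-\langle a,\pi(x)\rangle=\sum_{i=1}^m\ell_i(x),\qquad \ell_i(x)=\tau_i-\lambda_i\langle w_i,x\rangle, \tag{2}
$$

*valid for all $x\in\mathcal E$, with $0\le\lambda_i\le\tau_i$ and*

$$
\ell_i(x)\ge\frac{\lambda_i}{2L}\|w_i-z_i(x)\|^2\qquad\forall x\in S_i. \tag{3}
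$$

*The data $(\tau_i,\lambda_i,w_i)$ can be chosen as Borel functions of $a$.*

Next we isolate what is needed from $K$. A *$(k,\theta)$-test* for $K$ has the following ingredients:

- compact metric spaces $U$ and $V$, each with a Borel probability measure $\mathsf P$, and a coupling $\nu$ of these two measures;
- continuous maps $u\mapsto a_u\in K^\circ$ and $v\mapsto X_v\in K$;
- a linear map $\mathcal T$ from bounded Borel functions on $V$ to $L^2(U)$ with $\mathcal T1=0$, which acts on vector-valued functions coordinatewise.

These must satisfy four conditions.

- **(T1)** We have $\langle a_u,X_v\rangle=1$ for $\nu$-almost all $(u,v)$. For all $u$, $v$ and $X\in K$,
$$\langle a_u,X_v\rangle\ge1-n,\qquad \mathbb E_{v}\langle a_u,X_v\rangle=0,\qquad \mathbb E_u\langle a_u,X\rangle\ge-1.$$
- **(T2)** If $\mathsf P(A)\ge\theta$ and $\mathsf P(F)\ge1/100$, then $\nu(A\times F)\ge\frac12\mathsf P(A)\mathsf P(F)$.
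- **(T3)** Almost every $u$ has $\langle a_u,(\mathcal TX)(u)\rangle=1$, where $X$ denotes the map $v\mapsto X_v$. Every $g$ has $\mathbb E|\mathcal Tg|^2\le\operatorname{Var}(g)/k$.
- **(T4)** If $0\le g\le1/\theta$ and $\mathbb Eg\le1$, then $\mathsf P\{\mathcal Tg\le-1/3\}\le\theta$.

The parameter $k$ will determine the smoothness bound, and $\theta$ the permitted size. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 5.** *For an absolute constant $c_1>0$ and all large $n$, the body $K_{\rm psd}$ has a test with $k=(n-1)^2/2$ and $\theta\le e^{-c_1n}$. For all large even $n$, both $K_{\rm op}$ and $K_{\rm nuc}$ have tests with $k=n/2$ and $\theta\le e^{-c_1n^{1/3}}$.*

The last lemma is the clustering step. It involves neither the dimension of $\mathcal E$ nor the size of the vectors. This is why Theorem 1 holds for arbitrarily small $\epsilon$.

**Lemma 6.** *Assume (T2). Let $w:U\to\mathcal E$ and $z:V\to\mathcal E$ be Borel, with $z$ bounded, and set*

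$$
e(u)=\mathbb E_\nu\big[\|w(u)-z(v)\|^2\mid u\big].
$$

*Suppose $e\le\delta^2$ on a set of measure at least $2\theta$, where $\delta>0$. Then there are $z_*\in\mathcal E$ and $Z\subseteq U$ with $\mathsf P(Z)<\theta$ such that*

$$
\|w(u)-z_*\|\le30\delta+2\sqrt{e(u)}\qquad\forall u\notin Z .
$$

#### 3.2.1 Proof of Theorem 1

We show that if $K$ has a $(k,\theta)$-test and $10mn\theta\le1$, then

$$
LD^2\ge10^{-9}\,k/\epsilon. \tag{4}
$$

With Lemma 5, this gives (a), and it gives (b) for even $n$. For odd $n$, compose $\pi$ with deletion of the last row and column. This maps each norm ball onto its counterpart in dimension $n-1$.

Suppose that (4) fails. Throughout, we discard null sets of $u$.

**Step 1: Four sums.** Choose $x_v\in Q\cap B(x_0,D)$ with $\pi(x_v)=X_v$. This relation between $v$ and $x_v$ is closed, so the choice can be made Borel. Put $\bar x=\mathbb Ex_v\in Q$ and $y_u=(\mathcal Tx)(u)$. Applying (T3) to each coordinate gives

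$$
\mathbb E\|y_u\|^2\le\mathbb E\|x_v-\bar x\|^2/k\le D^2/k .
$$

Apply Lemma 4 with $a=a_u$, and denote the result by $\ell_{i,u}$, $\lambda_i(u)$ and $w_i(u)$. Define

$$
I_i(u)=\ell_{i,u}(\bar x),\qquad J_i(u)=\mathbb E_\nu[\ell_{i,u}(x_v)\mid u],\qquad G_i(u)=\lambda_i(u)\langle w_i(u),y_u\rangle .
$$

Both $I_i$ and $J_i$ are nonnegative by (3). From (2), (T1) and (T3),

$$
\sum_iI_i(u)=1+\epsilon,\qquad\sum_iJ_i(u)=\epsilon,\qquad\sum_iG_i(u)=\langle a_u,(\mathcal TX)(u)\rangle=1 .
$$

The last identity uses $\mathcal T1=0$ to remove the constant part of $\pi$.

Evaluating (2) at $x=0$ gives $\sum_i\lambda_i(u)\le1+\epsilon-\langle a_u,\pi(0)\rangle$. Since $\pi(0)\in(1+\epsilon)K$, condition (T1) bounds the mean of this sum by $2(1+\epsilon)\le5/2$. Two applications of Markov's inequality give a set of measure at least $1/2$ on which

$$
\sum_i\lambda_i(u)\le10\qquad\text{and}\qquad\|y_u\|\le2D/\sqrt k. \tag{5}
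$$

**Step 2: Selecting one set.** For each $u$ satisfying (5), some index $i$ has

$$
G_i(u)\ge\frac{I_i(u)}2+\frac{J_i(u)}{10\epsilon}+\frac{\lambda_i(u)}{100}+\frac1{10m}. \tag{6}
$$

Indeed, the left sides sum to $1$, and the right sides sum to at most $5/8+3/10<1$.

Hence there are an index $i$ and a set $A$ with $\mathsf P(A)\ge1/(2m)$ on which (5) and (6) both hold. Fix this index and drop it from the notation. On $A$ we have $G>0$, and so $\lambda>0$. Let $s(u)=\langle w(u),y_u\rangle$. Dividing (6) by $\lambda$ shows that on $A$,

$$
\frac I\lambda\le2s,\qquad\frac J\lambda\le10\epsilon s,\qquad s\ge\frac1{100},\qquad\frac1\lambda\le10ms. \tag{7}
$$

Let $s_0$ be a median of $s$ on $A$. Put $A_-=A\cap\{s\le s_0\}$ and $A_+=A\cap\{s\ge s_0\}$. Each has measure at least $1/(4m)>2\theta$.

**Step 3: The normals cluster.** We apply Lemma 6 to $w(u)$ and $z(x_v)$. By (3) and (7), every $u\in A$ has

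$$
e(u)\le2LJ(u)/\lambda(u)\le20L\epsilon\,s(u).
$$

So the hypothesis of the lemma holds on $A_-$ with $\delta^2=20L\epsilon s_0$. Let $Z$ be the resulting exceptional set, and fix $u_0\in A_-\setminus Z$.

Consider any $u\in A_+\setminus Z$. Since $s(u_0)\le s_0\le s(u)$, the triangle inequality through $z_*$ gives

$$
\|w(u)-w(u_0)\|\le64\sqrt{20L\epsilon\,s(u)}\le640\sqrt{20L\epsilon}\;s(u).
$$

The second inequality uses $s(u)\ge1/100$. By (5) and the failure of (4),

$$
\|w(u)-w(u_0)\|\,\|y_u\|\le1280\sqrt{20L\epsilon D^2/k}\;s(u)\le s(u)/3 .
$$

Therefore

$$
\langle w(u_0),y_u\rangle\ge\tfrac23s(u)\ge\tfrac23s_0\qquad\forall u\in A_+\setminus Z. \tag{8}
$$

**Step 4: One inequality violates (T4).** Define

$$
g(v)=\frac{\ell_{u_0}(x_v)}{2s_0\lambda(u_0)} .
$$

By (7), $\mathbb Eg=I(u_0)/(2s_0\lambda(u_0))\le1$. Every term of the sum in (2) is nonnegative at $x_v$, so (T1) gives $0\le\ell_{u_0}(x_v)\le n+\epsilon\le2n$. The last bound in (7) then yields $0\le g\le10mn\le1/\theta$.

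By linearity, $(\mathcal Tg)(u)=-\langle w(u_0),y_u\rangle/(2s_0)$. By (8), this is at most $-1/3$ on $A_+\setminus Z$, a set of measure greater than $\theta$. This contradicts (T4) and proves (4). $\square$

#### 3.2.2 Proof of Proposition 2

Let

$$
\varphi(x)=\min_z\Big\{\tfrac12\gamma_K^2(z)+\frac{\|x-z\|^2}{2\epsilon R^2}\Big\},\qquad\psi(x)=\frac1{1+\epsilon}\Big(\varphi(x)+\frac{\epsilon\|x\|^2}{2D^2}\Big).
$$

Both functions are convex and positively homogeneous of degree two. The Moreau envelope $\varphi$ is $\frac1{\epsilon R^2}$-smooth. Since $R\le D$ and $\epsilon\le1$, the function $\psi$ is $\frac1{\epsilon R^2}$-smooth and $\frac\epsilon{2D^2}$-strongly convex.

Note that $\|x\|/D\le\gamma_K(x)\le\|x\|/R$. Subadditivity of $\gamma_K$ and the Cauchy–Schwarz inequality give

$$
\gamma_K^2(x)\le(1+\epsilon)\big(\gamma_K^2(z)+\gamma_K^2(x-z)/\epsilon\big).
$$

Hence $\gamma_K^2/(1+\epsilon)\le2\varphi\le\gamma_K^2$, and so $\gamma_K^2/(1+\epsilon)^2\le2\psi\le\gamma_K^2$.

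The set $S=\{\psi\le1/2\}$ has $\frac12\gamma_S^2=\psi$ and $K\subseteq S\subseteq(1+\epsilon)K$. It contains $B(0,R)$, so its gauge is $1/R$-Lipschitz. $\square$

#### 3.2.3 Proof of Proposition 3

For a unit vector $u$, let $a_u=I-nuu^T$. A traceless matrix $X$ lies in $K_{\rm psd}$ exactly when $\langle a_u,X\rangle\le1$ for all $u$.

Take a $\delta$-net $u_1,\dots,u_m$ of the sphere with $m\le(3/\delta)^n$. Let $W_i$ be the convex hull of $\{a_u\mid\|u-u_i\|\le\delta\}$. Since $\|a_u-a_{u'}\|\le\sqrt2\,n\|u-u'\|$, we have $W_i\subseteq B(a_{u_i},\sqrt2\,n\delta)$. With $L=\delta^2n^2/\epsilon$, define

$$
g_i(X)=\max_{W\in W_i}\Big\{\langle W,X\rangle-\frac{\|W-a_{u_i}\|^2}{2L}\Big\}-1 .
$$

Up to a constant, $g_i$ is the conjugate of a $1/L$-strongly convex function. It is therefore convex and $L$-smooth, and $g_i(0)=-1$.

The quadratic term lies in $[0,\epsilon]$. Thus $K_{\rm psd}\subseteq\bigcap_i\{g_i\le0\}\subseteq(1+\epsilon)K_{\rm psd}$. Take $\pi$ to be the identity, and note that $K_{\rm psd}\subseteq B(0,1)$. $\square$

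## 4 Limits of Accelerated Gauge Methods

In this section, $K$ is one of the three bodies of Section 2.1 and $n\ge\max\{n_0,4\}$. We write $c'>0$ for an absolute constant. The constants $L$ and $\mu$ now refer to the smoothness and strong convexity of every $\frac12\gamma_{S_i}^2$, and $M$ is a Lipschitz constant of every $\gamma_{S_i}$.

Table 1 lists the three iteration bounds of [1, Table 2] and the best that a lift can make of each. All upper bounds come from Proposition 2. The lower bounds come from Theorem 1 and from Theorem 7 below.

| Structure | Iteration bound of [1] | Best constant | Best resulting bound |
|---|---|---|---|
| Strongly convex | $M^2/(\mu\epsilon)$ | $M^2/\mu=\Theta(\kappa/\epsilon)$ | $\Theta(\kappa/\epsilon^2)$ |
| Smooth | $\sqrt{LD^2/\epsilon}$ | $LD^2=\Theta(\kappa/\epsilon)$ | $\Theta(\sqrt\kappa/\epsilon)$ |
| Both | $\sqrt{L/\mu}\,\log(1/\epsilon)$ | $L/\mu=\Theta(\kappa/\epsilon^2)$ | $\Theta(\sqrt\kappa\log(1/\epsilon)/\epsilon)$ |

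*Table 1. Optimal constants over centered $\epsilon$-lifts of size at most $m_K$, for $0<\epsilon\le1/12$.*

**Theorem 7 (Strongly Convex Lifts).** *Let $0<\epsilon\le1/12$. Consider a centered $\epsilon$-lift of $K$ in which every $\gamma_{S_i}$ is $M$-Lipschitz and every $\frac12\gamma_{S_i}^2$ is $\mu$-strongly convex, with $\mu>0$. Whatever its size,*

$$
M^2/\mu\ge c'\kappa/\epsilon.
$$

*If in addition $m\le m_K$ and every $\frac12\gamma_{S_i}^2$ is $L$-smooth, then $L/\mu\ge c'\kappa/\epsilon^2$.*

*Proof.* We first show that the lift has a small radius. Call $X,X'\in K$ *adjacent* if $\langle a,X\rangle=\langle a,X'\rangle=1$ for some $a\in K^\circ$.

Suppose $x,x'\in Q$ map to adjacent points. Since $\pi(Q)\subseteq(1+\epsilon)K$, their midpoint has $\gamma_Q\ge1/(1+\epsilon)$. The function $\frac12\gamma_Q^2=\max_i\frac12\gamma_{S_i}^2$ is $\mu$-strongly convex, so

$$
\mu\|x-x'\|^2\le4\big(1-(1+\epsilon)^{-2}\big)\le8\epsilon .
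$$

Any two extreme points $X,X'$ of $K$ are adjacent to a common point of $K$:

- For $K_{\rm psd}$, they are $vv^T-I/n$ and $v'v'^T-I/n$. These are adjacent to each other through $a=I-nuu^T$, for a unit $u\perp v,v'$.
- For $K_{\rm nuc}$, they are $\pm vv^T$ and $\pm v'v'^T$. Both are adjacent to $uu^T$, for a unit $u\perp v,v'$.
- For $K_{\rm op}$, all their eigenvalues are $\pm1$. Choose a unit eigenvector $u$ of $X$, with eigenvalue $s$. Some eigenspace of $X'$ has dimension at least two, so $X'$ has a unit eigenvector $u'\perp u$, with eigenvalue $s'$. Both matrices are adjacent to $suu^T+s'u'u'^T$.

So the preimages in $Q$ of all extreme points lie within $2\sqrt{8\epsilon/\mu}$ of one of them. By convexity, the lift has radius $D$ with $D^2=32\epsilon/\mu$. The second claim now follows from Theorem 1.

For the first claim, note that $B(0,1/M)\subseteq Q\subseteq B(0,1/\sqrt\mu)$. Proposition 2, applied to $Q$, gives a set $S$ with $Q\subseteq S\subseteq(1+\epsilon)Q$ for which $\frac12\gamma_S^2$ is $M^2/\epsilon$-smooth. Together with $\pi$, this is a $3\epsilon$-lift of size one and radius $D$. Theorem 1 gives

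$$
\frac{2M^2}{\epsilon}\cdot\frac{32\epsilon}{\mu}\ge\frac{c\kappa}{3\epsilon}.\qquad\square
$$

**The Iterates of the Accelerated Method.** A large value of $LD^2$ leaves open that the method runs much faster than its guarantee. We now show that no uniform bound of the form $\Lambda/t^2$ can be much better.

Let $\pi$ be linear with $\pi(Q)\subseteq K$, so that points of $Q$ give feasible matrices. Suppose every $\frac12\gamma_{S_i}^2$ is $L$-smooth. For $C$ with $\sigma_K(C)=1$, consider maximizing $1+\langle C,\pi x\rangle$ over $Q$. The half-squared radial dual objective used in [1] is

$$
\Phi_C(y)=\max\Big\{\tfrac12\big(1-\langle C,\pi y\rangle\big)_+^2,\ \tfrac12\gamma_{S_1}^2(y),\ \dots,\ \tfrac12\gamma_{S_m}^2(y)\Big\}.
$$

Call its pieces $\phi_0,\dots,\phi_m$. We have $\langle C,\pi y\rangle\le\gamma_Q(y)\le\sqrt L\|y\|$. It follows that $\phi_0$ is also $L$-smooth and that $\Phi_C\ge1/8$. The value $1/8$ corresponds to the exact optimum over $K$.

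Starting from $z_{-1}=z_0=0$, the accelerated generalized gradient method sets

$$
\begin{aligned}
y_t&=z_t+b_t(z_t-z_{t-1}),\\
z_{t+1}&=\operatorname*{argmin}_z\Big\{\max_j\big[\phi_j(y_t)+\langle\nabla\phi_j(y_t),z-y_t\rangle\big]+\frac L2\|z-y_t\|^2\Big\}.
\end{aligned} \tag{9}
$$

We allow any momentum $0\le b_t\le t/(t+2)$, such as the usual $b_t=(t-1)_+/(t+2)$.

**Theorem 8 (Rates of the Actual Iterates).** *In this setting, let $m\le m_K$ and $0<\epsilon\le1/40$. Suppose that for every $C$ with $\sigma_K(C)=1$ and every $t\ge0$, the iterates (9) satisfy*

$$
\Phi_C(z_t)-\frac18\le\max\Big\{\epsilon,\ \frac{\Lambda}{(t+1)^2}\Big\}.
$$

*Then $\Lambda\ge c'\kappa\big/\big(\epsilon\log^2(\kappa/\epsilon)\big)$.*

*Proof.* We show that fast convergence keeps the iterates in a small ball, which yields a lift of small radius. The energy estimate below is standard for inertial methods (see, e.g., [17]).

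Let $e_t=\Phi_C(z_t)-1/8\ge0$ and $E_t=e_t+\frac L2\|z_t-z_{t-1}\|^2$. The linearized maximum in (9) is at most $\Phi_C$. The whole subproblem objective is at least $\Phi_C$ and is $L$-strongly convex. Comparing its values at $z_{t+1}$ and $z_t$ gives

$$
E_{t+1}\le e_t+b_t^2(E_t-e_t)\le\frac{t^2}{(t+2)^2}E_t+\frac{4(t+1)}{(t+2)^2}e_t. \tag{10}
$$

Since $e_0=3/8>\epsilon$, we have $E_0=e_0\le\Lambda$. Let $N\ge1$ be the least integer with $\Lambda/(N+1)^2\le\epsilon$. For $t<N$, the hypothesis reads $e_t\le\Lambda/(t+1)^2$.

Using $t^2+t+1\le(t+1)^2$, induction on (10) gives $E_t\le4\Lambda/(t+1)^2$ for all $t\le N$. Summing the step lengths,

$$
\|z_N\|\le\sqrt{8\Lambda/L}\,\log(N+1).
$$

Let $h=\sqrt{2\Phi_C(z_N)}$. Since $0\le e_N\le\epsilon$, we have $1/2\le h\le1/2+2\epsilon$. The point $x=z_N/h$ lies in $Q$ and satisfies

$$
\|x\|\le D:=\sqrt{32\Lambda/L}\,\log(N+1),\qquad\langle C,\pi x\rangle\ge\frac{1-h}h\ge\frac{1-4\epsilon}{1+4\epsilon}\ge\frac1{1+10\epsilon}.
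$$

This holds for every $C$ with $\sigma_K(C)=1$. Comparing support functions gives $K\subseteq(1+10\epsilon)\pi(Q\cap B(0,D))$. So the map $(1+10\epsilon)\pi$ defines a $10\epsilon$-lift of radius $D$ by $2L$-regular sets. Theorem 1 yields

$$
64\Lambda\log^2(N+1)\ge\frac{c\kappa}{10\epsilon}.
$$

If $\Lambda>\kappa/\epsilon$, there is nothing to prove. Otherwise $N+1\le2\sqrt{\Lambda/\epsilon}\le\kappa/\epsilon$, and the claim follows. $\square$

## 5 Conclusion

We determined, up to absolute constants, how smooth an approximate lift of the spectraplex can be when it has at most $e^{cn}$ constraints. We did the same for the spectral and nuclear norm balls with at most $e^{cn^{1/3}}$ constraints. In these ranges, smoothing the original constraint is optimal. The guarantee of [1] for smooth sets is then of order $1/\epsilon$, whereas for the diagonal counterparts of these bodies it is of order $1/\sqrt\epsilon$.

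Two questions remain. We do not know whether the size limit for the norm balls is sharp. For the spectraplex with $m\ge3^n$, Proposition 3 gives $LD^2=O(m^{-2/n}n^2/\epsilon)$, and we do not know whether a lower bound of the form $m^{-O(1/n)}n^2/\epsilon$ holds.

## Appendix A. Deferred Proofs of Lemmas

### A.1 Proof of Lemma 4

First consider one $L$-regular set $S$. We claim there is a continuous map $z$ such that every $p$ with $\sigma_S(p)<\infty$ can be written as $p=\lambda w$, with $0\le\lambda\le\sigma_S(p)$ and

$$
\sigma_S(p)-\langle p,x\rangle\ge\frac\lambda{2L}\|w-z(x)\|^2\qquad\forall x\in S. \tag{11}
$$

For $p=0$, take $\lambda=0$ and $w=0$. Now assume $p\ne0$.

**Case (R1).** Let $z=\nabla g$. By Slater's condition, some $\lambda\ge0$ makes

$$
f(x)=\sigma_S(p)-\langle p,x\rangle+\lambda g(x)
$$

nonnegative on all of $\mathcal E$. Since $p\neq0$, we have $\lambda>0$. Evaluating at $x=0$ gives $\lambda\le\sigma_S(p)$.

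A nonnegative $\lambda L$-smooth function satisfies $f\ge\|\nabla f\|^2/(2\lambda L)$. With $w=p/\lambda$ and $g\le0$ on $S$, this gives (11).

**Case (R2).** Write $S=S_0+B(0,r)$ with $r=1/\beta$. For $x\in S$, let $\zeta(x)=(x-\operatorname{proj}_{S_0}x)/r$, so that $\|\zeta(x)\|\le1$. With $\omega=p/\|p\|$, we have $\sigma_S(\omega)=\sigma_{S_0}(\omega)+r$. Hence

$$
\sigma_S(\omega)-\langle\omega,x\rangle\ge r\big(1-\langle\omega,\zeta(x)\rangle\big)\ge\frac r2\|\omega-\zeta(x)\|^2 .
$$

Take $\lambda=R\|p\|\le\sigma_S(p)$, $w=\omega/R$ and $z=\zeta/R$. Then (11) follows from $rR\ge1/L$.

**Combining the sets.** Write $1+\epsilon-\langle a,\pi(x)\rangle=\tau-\langle p,x\rangle$. This function is nonnegative on $Q$, so $\sigma_Q(p)\le\tau$.

The sets $S_i$ share an interior point. By [18, Corollary 16.4.1], there are $p_i$ with $\sum_ip_i=p$ and $\sum_i\sigma_{S_i}(p_i)=\sigma_Q(p)$. Choose $\tau_i\ge\sigma_{S_i}(p_i)$ summing to $\tau$, and apply (11) to each $p_i$. This gives (2) and (3).

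**Measurability.** The requirements on $(a,(\tau_i,\lambda_i,p_i)_i)$ are the identity (2), the bounds $0\le\lambda_i\le\tau_i$, and, for all $x\in S_i$,

$$
\tau_i\ge\langle p_i,x\rangle,\qquad2L\lambda_i\big(\tau_i-\langle p_i,x\rangle\big)\ge\|p_i-\lambda_iz_i(x)\|^2 .
$$

They define a closed set with a nonempty fiber over each $a\in K^\circ$. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. Set $w_i=p_i/\lambda_i$ when $\lambda_i>0$. When $\lambda_i=0$, the last inequality forces $p_i=0$, and we set $w_i=0$. $\square$

### A.2 Proof of Lemma 5

**The spectraplex.** Let $U=V=\mathbb S^{n-1}$, and let $\nu$ be as in Fact A. Set $a_u=I-nuu^T$ and $X_v=vv^T-I/n$. Then $\langle a_u,X_v\rangle=1-n\langle u,v\rangle^2$ and $\mathbb Ea_u=\mathbb EX_v=0$. This gives (T1). Fact A gives (T2) with $\theta=e^{-c_1n}$, for small $c_1$ and large $n$. We also require $c_1\le(\log2)/27$.

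Let $n\ge28$ and $\rho^2=27/(n-1)$. Extend a function $g$ on the sphere to $\mathbb R^n$ by

$$
\hat g(\xi)=\frac{\|\xi\|^2}n\,g\Big(\frac\xi{\|\xi\|}\Big).
$$

The length and direction of a standard Gaussian vector $\xi$ are independent. Also $\mathbb E\|\xi\|^2/n=1$ and $\mathbb E\|\xi\|^4/n^2=1+2/n\le2$. Hence $\mathbb E\hat g=\mathbb Eg$, and $\|\hat g\|_r\le\sqrt2\|g\|_r$ for $1\le r\le2$. Define

$$
(\mathcal T_0g)(u)=\mathbb E\Big[\operatorname{Re}(\mathcal N_\rho\hat g)(\xi)\ \Big|\ \frac{\xi}{\|\xi\|}=u\Big],\qquad\mathcal Tg=\frac{\mathcal T_0g-\mathbb Eg}{27}.
$$

Since $\mathcal N_\rho\hat1=1-\rho^2(\|\xi\|^2/n-1)$, we have $\mathcal T_01=1$ and $\mathcal T1=0$.

*Condition (T3).* The entries of $\hat X(\xi)=(\xi\xi^T-\|\xi\|^2I/n)/n$ have pure Hermite degree two. So $(\mathcal T_0X)(u)=-\rho^2X_u$, and

$$
\langle a_u,(\mathcal TX)(u)\rangle=\rho^2(n-1)/27=1 .
$$

On real functions, $\operatorname{Re}\mathcal N_\rho$ removes the odd Hermite degrees and multiplies degree $2j$ by $(-\rho^2)^j$. If $\mathbb Eg=0$, it follows that $\|\mathcal T_0g\|_2\le\sqrt2\rho^2\|g\|_2$. For general $g$, apply this to $g-\mathbb Eg$ to get $\mathbb E|\mathcal Tg|^2\le2\operatorname{Var}(g)/(n-1)^2$.

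*Condition (T4).* Take $p$ and $q$ as in Fact C. They are conjugate exponents, and $q\ge n/27$, so $2^{-q}\le\theta$. If $0\le g\le1/\theta$ and $\mathbb Eg\le1$, then $\|g\|_p\le\theta^{-1/q}\le2$.

Conditional expectation is a contraction on $L^q$, so Fact C gives $\|\mathcal T_0g\|_q\le\|\hat g\|_p\le4$. The event $\mathcal Tg\le-1/3$ implies $\mathcal T_0g\le-8$. By Markov's inequality, its probability is at most $(4/8)^q\le\theta$.

**The norm balls.** Let $\nu$ and $\theta_0$ be as in Fact B, with $n$ large enough that $\theta_0\le1/100$. Set $\theta=10\theta_0$, which is at most $e^{-c_1n^{1/3}}$ for $c_1<c_0$ and large $n$. Let $P_H$ be the orthogonal projector onto $H$.

- For $K_{\rm op}$, let $U$ be the sphere and $V$ the Grassmannian, with $a_u=uu^T$ and $X_H=2P_H-I$.
- For $K_{\rm nuc}$, exchange the two spaces, with $a_H=2P_H-I$ and $X_u=uu^T$.

In both cases, let $(\mathcal Tg)(u)=\mathbb E_\nu[g(v)\mid u]-\mathbb Eg$ for $u\in U$.

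The pairing $2\|P_Hu\|^2-1$ equals $1$ when $u\in H$, and it has mean zero in each variable. Both bodies are symmetric. This gives (T1) and the identity in (T3). Fact B gives (T2).

*The variance bound in (T3).* We use the classical Hoeffding projection argument. Let $H$ be the span of independent uniform unit vectors $u_1,\dots,u_{n/2}$. Each pair $(u_j,H)$ has law $\nu$.

The spaces of mean-zero functions of the individual $u_j$ are mutually orthogonal. The projection of $g(H)-\mathbb Eg$ onto the $j$th space is $(\mathcal Tg)(u_j)$. Bessel's inequality gives $\frac n2\mathbb E|\mathcal Tg|^2\le\operatorname{Var}(g)$ for $K_{\rm op}$. The operator for $K_{\rm nuc}$ is the adjoint of this one, so it obeys the same bound.

*Condition (T4).* Suppose $A=\{\mathcal Tg\le-1/3\}$ has $\mathsf P(A)>\theta$. Applying Fact B to the level sets of $g$,

$$
\mathbb E_\nu[g(v)\mid u\in A]\ge0.8\int_0^{1/\theta}\big(\mathsf P\{g>t\}-\theta_0\big)\,dt=0.8\,\mathbb Eg-0.08 .
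$$

So the mean of $\mathcal Tg$ on $A$ is at least $-0.2\,\mathbb Eg-0.08\ge-0.28$. This contradicts the definition of $A$. $\square$

### A.3 Proof of Lemma 6

Let $A$ be a set with $\mathsf P(A)\ge2\theta$ on which $e\le\delta^2$.

**One direction at a time.** Fix $\xi\in\mathcal E$. Let $b$ be a median of $\langle\xi,w\rangle$ on $A$, and put

$$
q(\xi)=\mathbb E_\nu\big[\langle\xi,w(u)-z(v)\rangle^2\mid u\in A\big].
$$

Consider the disjoint rectangles $A_1\times F_1$ and $A_2\times F_2$, where

$$
\begin{aligned}
A_1&=A\cap\{\langle\xi,w\rangle\le b\},&F_1&=\{\langle\xi,z\rangle>b+10\delta\},\\
A_2&=A\cap\{\langle\xi,w\rangle\ge b\},&F_2&=\{\langle\xi,z\rangle<b-10\delta\}.
\end{aligned}
$$

By Markov's inequality, their total $\nu$-measure is at most $\mathsf P(A)q(\xi)/(100\delta^2)$.

Each $A_j$ has measure at least $\mathsf P(A)/2\ge\theta$. So by (T2), either $\mathsf P(F_j)<1/100$ or $\nu(A_j\times F_j)\ge\mathsf P(A)\mathsf P(F_j)/4$. Hence $\mathsf P(F_1\cup F_2)\le1/50+q(\xi)/(25\delta^2)$. For independent $v$ and $v'$, it follows that

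$$
\Pr\big\{|\langle\xi,z(v)-z(v')\rangle|>20\delta\big\}\le\frac1{25}+\frac{2q(\xi)}{25\delta^2}. \tag{12}
$$

**Averaging over directions.** Now let $\xi$ be a standard Gaussian vector. Then $\mathbb E q(\xi)\le\delta^2$, so the right side of (12) has mean at most $3/25$.

A standard normal variable exceeds $2/3$ in absolute value with probability greater than $1/2$. So whenever $\|z(v)-z(v')\|>30\delta$, the event in (12) has probability greater than $1/2$ over $\xi$. Therefore

$$
\Pr\{\|z(v)-z(v')\|>30\delta\}\le6/25<1/4.
$$

Fixing a suitable $v'$ and setting $z_*=z(v')$, the set $F=\{v\mid\|z(v)-z_*\|\le30\delta\}$ has $\mathsf P(F)\ge3/4$.

**Returning to $w$.** Let $Z=\{u\mid\nu(F\mid u)<3/8\}$. If $\mathsf P(Z)\ge\theta$, then (T2) gives $\nu(Z\times F)\ge\frac38\mathsf P(Z)$, which contradicts the definition of $Z$. So $\mathsf P(Z)<\theta$.

Fix $u\notin Z$. By Markov's inequality, the event $\|w(u)-z(v)\|>2\sqrt{e(u)}$ has conditional probability at most $1/4<3/8$. Hence some $v\in F$ has $\|w(u)-z(v)\|\le2\sqrt{e(u)}$. The triangle inequality completes the proof. $\square$
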